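# Splitting Two Equilibrium Problems with Function Values: A Hybrid Algorithm and the Bounded Convex Sets on Which Convergence Is Possible

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be a bounded closed convex subset of a separable Hilbert space. We study deterministic methods for the sum of two monotone equilibrium bifunctions on $C$. They may use values, approximate subgradients, and subproblems involving one bifunction and a Lipschitz convex regularizer. We prove that a method converging on all problems exists if and only if either the Banach space with unit ball $C-C$ is reflexive, or this space is separable and $C$ has an internal point. In the second case a shrinking projection algorithm converges strongly. On every other noncompact set, the uniquely solvable problems admit a weakly convergent method but no strongly convergent one. On the unit ball of $L^\infty(0,1)$ and on the probability measures on $[0,1]$, no such method converges on all problems even if arbitrary lower semicontinuous convex regularizers are allowed.

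## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. For a bifunction $F:C\times C\to\mathbb R$, write
$$\mathrm{EP}(F)=\{z\in C: F(z,y)\ge0,\ \forall y\in C\}. \tag{1.1}$$
All bifunctions below satisfy the usual conditions (A1)–(A4), recalled in Section 2. This setting includes convex minimization and continuous monotone variational inequalities [1, 2].

Kangtunyakarn [3] considered two bifunctions $F,G$, two inverse strongly monotone mappings $A,B$, and a strict pseudocontraction $T$. His algorithm evaluates the two resolvents separately and then applies the shrinking projection step of [4]:
$$\begin{gathered}
z_n=\delta_nT^F_{r_n}(x_n-r_nAx_n)+(1-\delta_n)T^G_{s_n}(x_n-s_nBx_n),\\
y_n=\alpha_nz_n+(1-\alpha_n)Tz_n,\\
C_{n+1}=\{z\in C_n:\|y_n-z\|\le\|x_n-z\|\},\qquad x_{n+1}=P_{C_{n+1}}x_1 .
\end{gathered}\tag{1.2}$$
His strong convergence theorem assumes that the problems have a common solution. Without this assumption, the natural problem for two bifunctions is
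$$\text{find } z\in \Omega:=\mathrm{EP}(F+G). \tag{1.3}$$
Every common solution belongs to $\Omega$, and $\Omega\neq\emptyset$ whenever $C$ is bounded. We ask whether (1.3) can still be solved by treating $F$ and $G$ separately. The closest earlier result is due to Briceño-Arias.

**Theorem 1.1** (see [5]). *If $\operatorname{span}(C-C)$ is closed and $\Omega\ne\emptyset$, then the Douglas–Rachford method for the resolvents of $F$ and $G$ yields a sequence converging weakly to a point of $\Omega$.*

Moudafi [6] studied ergodic schemes for (1.3), in the spirit of Passty [7]. Splitting methods of extragradient type appear in [8, 9] under Lipschitz-type or Hölder conditions. For convex minimization in finite dimension, Ryu, Liu, and Yin [10] obtained approximate feasibility and optimality of Douglas–Rachford iterates under strong duality alone. The impossibility theorems of Ryu [11] and of Malitsky and Tam [12] concern linear schemes with limited memory and three or more operators.

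We determine the bounded sets, in a separable space, on which some deterministic splitting method converges on all problems. The method may have unlimited memory. It may combine resolvents, extragradient steps, line searches, averages, and projections, provided that its regularizers are Lipschitz on $C$. Let $E$ be the Banach space with unit ball $C-C$. The criterion (Theorem 3.1) is
$$E\text{ is reflexive,}\qquad\text{or}\qquad E\text{ is separable and }C\text{ has an internal point.} \tag{S}$$
For example, the unit ball of $\ell^1$ in $\ell^2$ satisfies (S), while its positive part does not.

We also find a limit to what hybrid methods can do. They turn Fejér monotone methods into strongly convergent ones [13]. However, if $C$ is noncompact and fails (S), then the uniquely solvable problems admit a weakly convergent method, and no method of our class converges strongly on all of them (Theorem 3.2). For box constraints in $L^2(0,1)$ and for probability measures on $[0,1]$, no method converges on all problems even with arbitrary lower semicontinuous convex regularizers (Theorem 3.3).

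The negative results use resisting oracles in the tradition of Nemirovski and Yudin [14]. The device of waiting for an algorithm to approach a solution and then changing the problem is familiar from work on the solvability complexity index [15]. The main task here is to keep all exact answers valid while the domain is fixed and known to the method.

## 2. Preliminaries

From now on, $H$ is separable and $C$ is nonempty, bounded, closed, and convex. Unless another space is named, topological notions refer to the norm of $H$. We abbreviate "lower semicontinuous" to lsc. The conditions on a bifunction are, for all $x,y,z\in C$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lsc.

They pass to the sum $\Phi=F+G$. A *minimization problem* is a pair
$$F(x,y)=f(y)-f(x),\qquad G(x,y)=g(y)-g(x),$$
where $f,g:C\to\mathbb R$ are convex and lsc. Its solution set is $\operatorname{argmin}(f+g)$.

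**Lemma 2.1** (see [1, 2]). *Let $F$ satisfy (A1)–(A4). Then $\mathrm{EP}(F)=\{z\in C:F(y,z)\le0,\ \forall y\in C\}$, and this set is closed and convex. For $r>0$ and $x\in H$, there is a unique $u=T_r^Fx\in C$ such that*
$$F(u,y)+\tfrac1r\langle y-u,u-x\rangle\ge0,\quad\forall y\in C. \tag{2.1}$$

**Lemma 2.2** (see [16]). *Let $f,g$ be proper convex lsc functions on a Banach space. If $\bigcup_{t\ge0}t(\operatorname{dom}f-\operatorname{dom}g)$ is a closed subspace, then $\partial(f+g)=\partial f+\partial g$.*

Put $K=C-C$. This set is convex, symmetric, and weakly compact. Hence $E=\operatorname{span}K$, normed by the gauge $\|\cdot\|_E$ of $K$, is a Banach space continuously embedded in $H$.

A point $o\in C$ is *internal* if, for each $x\in C$, there is $t>0$ with $o+t(o-x)\in C$. In that case $C-o$ is closed, convex, and absorbing in $E$. By Baire's theorem, it is a neighborhood of $0$ in $E$.

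**Definition 2.3.** A *splitting method* on $C$ is a deterministic rule which, from the answers received so far, either asks a query or emits the next term $x_n\in C$. A query concerns one bifunction $\Psi\in\{F,G\}$ and has one of the following forms.

- (Q1) Given $x,y\in C$ and $\varepsilon>0$, return $\Psi(x,y)$ and an $\varepsilon$-subgradient in $H$ of $\Psi(x,\cdot)$ at $y$.
- (Q2) Given $k$, return $u\in C$ with $\Psi(u,y)+k(y)\ge k(u)$ for all $y\in C$.
- (Q3) Given $x\in C$ and $k$, return a minimizer of $\Psi(x,\cdot)+k$ on $C$.

Here $k:C\to\mathbb R\cup\{+\infty\}$ is a proper convex lsc function chosen by the method. The method is *regular* if each $k$ is real valued and Lipschitz on $C$, with a constant that may depend on the query. It *converges* weakly, or strongly, on a problem if, for every sequence of correct answers, it emits an infinite sequence converging in that sense to a point of $\Omega$.

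With $k=\|\cdot-w\|^2/(2r)$, (Q2) is the resolvent at $w$ and (Q3) is the extragradient subproblem. The rule knows $C$ completely, and it need not be continuous or computable.

**Lemma 2.4.** *Suppose that $C$ has an internal point, and let $Y\subset C$ be dense in $C$ for the distance $\|x-y\|_E$. If $z\in C$ and $\Phi(y,z)\le0$ for all $y\in Y$, then $z\in\Omega$.*

*Proof.* The function $\omega(x)=\sup_{y\in C}\Phi(y,x)$ is convex and lsc. It is finite on $C$, since $\omega(x)\le-\inf_C\Phi(x,\cdot)$. It is therefore $E$-continuous at an internal point. Thus $\omega\le L$ on some open $E$-ball $O\subset C$.

Suppose that $\Phi(p,z)>0$ for some $p\in C$. By (A4), there are $c>0$ and $t\in(0,1/2)$ such that $\Phi(p,\cdot)\ge c$ on $(1-2t)z+2tC$. For each $\eta\in(0,t)$, density gives
$$y=(1-t-\eta)z+tp+\eta x\in Y,\qquad x\in O.$$
Then $\Phi(y,p)\le-\Phi(p,y)\le-c$, and hence
$$0=\Phi(y,y)\le(1-t-\eta)\Phi(y,z)+t\Phi(y,p)+\eta\Phi(y,x)\le-tc+\eta L .$$
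This is false for small $\eta$. Lemma 2.1 gives $z\in\Omega$. □

The next two lemmas describe the failure of the two alternatives in (S).

**Lemma 2.5.** *Suppose that $E$ is not reflexive. After a translation, $0\in C$, and there are $\phi\in E^*$ and $c_n,d_n\in\frac12C$ such that*
$$\|c_n\|\to0,\qquad\|d_n\|\to0,\qquad\phi(c_n)\ge2,\qquad\phi(d_n)\le-2. \tag{2.2}$$
*Put $L=\|\phi\|_{E^*}+1$. For each finite $Y\subset C$, there is a continuous linear functional $a$ on $H$ with $a=\phi$ on $Y$ and $|a|\le L$ on $C$.*

*Proof.* A continuous affine function on $C$ is weakly continuous. If every bounded affine function on $C$ were continuous, then a translate of $C$ would be weakly compact in $E$. So would $K$, contrary to nonreflexivity. Hence some bounded affine function $\phi_0$ on $C$ is discontinuous.

We first find a bounded affine $\phi$ that is neither upper nor lower semicontinuous. If $\phi_0$ is not already such a function, we may normalize it so that it is lsc, and
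$$p_n\to p,\qquad \phi_0(p)=0,\qquad \phi_0(p_n)\ge1$$
for some points $p_n,p\in C$. The continuous affine functions $h$ with $h<\phi_0$ on $C$ have supremum $\phi_0$. They are directed upward. Indeed, the convex hull of two of their graphs over $C$ is weakly compact and misses the epigraph of $\phi_0$, so the two sets can be strictly separated.

Choose such a function $h_1$ with $h_1(p)>-1/8$. Inductively, for $i\ge2$, choose a term $q_i=p_{n_i}$ with $n_i\ge i$, and then $h_i$ with $h_{i-1}\le h_i<\phi_0$ on $C$, so that
$$h_1(q_i)>-\tfrac18,\qquad h_{i-1}(q_i)<0,\qquad h_i(q_i)>\phi_0(q_i)-\tfrac18 .$$
The series $\phi=\sum_{i\ge2}(-1)^i(h_i-h_{i-1})$ converges absolutely on $C$, and $|\phi|\le\phi_0-h_1$. In particular, $|\phi(p)|\le1/8$. At $q_i$, the $i$th difference exceeds $7/8$, while the earlier differences and the later differences each sum to at most $1/8$. Thus $(-1)^i\phi(q_i)\ge5/8$, as required.

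We now have $c_n'\to c$ and $d_n'\to d$ in $C$, and $\delta>0$, with $\phi(c'_n)\ge\phi(c)+\delta$ and $\phi(d_n')\le\phi(d)-\delta$. Both $(c_n'+d)/2$ and $(c+d_n')/2$ converge to $(c+d)/2$. Translate this point to $0$, subtract $\phi(0)$, halve the two sequences, and rescale $\phi$. Its linear extension belongs to $E^*$ and satisfies (2.2).

For the last assertion, take $a=0$ if $\phi$ vanishes on $Y$. Otherwise, strictly separate $K$ from the finite-dimensional affine set $\{y\in\operatorname{span}Y:\phi(y)=L\}$. The separating functional is constant on this set, and we scale it so that the constant is $L$. Then $a=\phi$ on $Y$, and $|a|\le L$ on $K\supset C$. □

**Lemma 2.6.** *Suppose that $E$ is not separable or that $C$ has no internal point. Then there are $\eta\in(0,1)$ and a nonempty $S\subset C$ with the following property. For every nonempty relatively open $S'\subset S$ and every nonempty finite $Y\subset C$, there are $s\in S'$ and a continuous affine function $b$ on $H$ such that*
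$$b=0\text{ on }Y,\qquad b(s)=-1,\qquad b\le1/\eta\text{ on }C. \tag{2.3}$$

*Proof.* For $x\in C$, put $N_t(x)=(1-t)x+tC$. These sets increase with $t\in(0,1)$.

Suppose that a sequence $\{y_j\}\subset C$ meets every $N_t(x)$. Then it is $E$-dense in $C$, so $E$ is separable. Moreover, $o=\sum_j2^{-j}y_j$ is internal: if $y_j\in N_{1/2}(x)$, then $o=2^{-j-1}x+(1-2^{-j-1})c$ for some $c\in C$. This contradicts the hypothesis. Consequently, for some $\eta\in(0,1/2)$, no countable set meets all the sets $N_{2\eta}(x)$.

Call $P\subset C$ *small* if some countable set meets $N_{2\eta}(x)$ for every $x\in P$. Countable unions of small sets are small. By the Lindelöf property, the union of all relatively open small subsets of $C$ is small. Let $S$ be its complement in $C$. Then $S\ne\emptyset$, and no nonempty relatively open subset of $S$ is small.

We claim that $P=\{x\in C:N_\eta(x)\cap\operatorname{aff}Y\ne\emptyset\}$ is small. Let $D$ be a countable dense subset of $C\cap\operatorname{aff}Y$. If $y\in N_\eta(x)\cap\operatorname{aff}Y$, then
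$$(1-\eta)y+\eta(C\cap\operatorname{aff}Y)\subset N_{2\eta}(x).$$
The set on the left lies in $C\cap\operatorname{aff}Y$ and has nonempty interior in $\operatorname{aff}Y$. Hence it meets $D$, which proves the claim.

Choose $s\in S'\setminus P$. Strict separation gives a continuous affine $b$ that vanishes on $\operatorname{aff}Y$ and is negative on $N_\eta(s)$. Normalize it so that $b(s)=-1$. Then $-(1-\eta)+\eta b(c)<0$ for all $c\in C$. □

## 3. Main Results

**Theorem 3.1.** *Let $C$ be a nonempty bounded closed convex subset of a separable Hilbert space. The following are equivalent.*

(i) *For each $x_0\in C$, some regular splitting method converges strongly to $P_\Omega x_0$ for all $F,G$ satisfying (A1)–(A4).*

(ii) *Some regular splitting method converges weakly on every minimization problem.*

(iii) *Condition (S) holds.*

**Theorem 3.2.** *Let $C$ be as in Theorem 3.1, and consider the problems (1.3) that have exactly one solution. Some regular splitting method converges weakly on all of them. Some regular splitting method converges strongly on all of them if and only if $C$ is compact or satisfies (S).*

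**Theorem 3.3.** *Let $C\subset L^2(0,1)$ be closed and convex. Suppose that $C$ contains all nondecreasing functions with values in $[-1,1]$ and is contained in the unit ball of $L^\infty(0,1)$. Then no splitting method, regular or not, converges weakly on every minimization problem. If $C$ is not compact, none converges strongly on every minimization problem with $f$ and $g$ strictly convex.*

We begin with the hybrid algorithm. It treats the inequalities $\Phi(y,z)\le0$ as a convex feasibility problem, a viewpoint used by Iusem and Sosa [17].

**Theorem 3.4.** *Suppose that $E$ is separable and that $C$ has an internal point. Let $Y$ be a countable $E$-dense subset of $C$. Let $(y_n,r_n)$ run through $Y\times\{1/m:m\in\mathbb N\}$, taking every value infinitely often. For $x_0\in C=C_1$, define*
$$\begin{aligned}
x_n&=P_{C_n}x_0,\\
u_n&=\operatorname*{argmin}_{u\in C}\Big\{F(y_n,u)+\tfrac1{2r_n}\|u-x_n\|^2\Big\},\\
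v_n&=\operatorname*{argmin}_{v\in C}\Big\{G(y_n,v)+\tfrac1{2r_n}\|v-x_n\|^2\Big\},\\
\ell_n(z)&=F(y_n,u_n)+G(y_n,v_n)+\tfrac1{r_n}\langle x_n-u_n,z-u_n\rangle+\tfrac1{r_n}\langle x_n-v_n,z-v_n\rangle,\\
C_{n+1}&=\{z\in C_n:\ell_n(z)\le0\}.
\end{aligned}\tag{3.1}$$
*Then $\{x_n\}$ converges strongly to $P_\Omega x_0$.*

*Proof.* The optimality conditions for $u_n$ and $v_n$ give $\ell_n\le\Phi(y_n,\cdot)$ on $C$. Hence $\Omega\subset C_n$ for all $n$. Since $\Omega\ne\emptyset$ (see Proposition 3.5(a)), the sequence is well defined, and $\|x_n-x_0\|\le\|P_\Omega x_0-x_0\|$. For $m\ge n$,
$$\|x_m-x_n\|^2\le\|x_m-x_0\|^2-\|x_n-x_0\|^2 .$$
Thus $x_n$ converges strongly to some $x\in\bigcap_nC_n$.

Fix $y\in Y$ and $r=1/m$. Along the indices with $(y_n,r_n)=(y,r)$,
$$0\ge\ell_n(x)=F(y,u_n)+m\|x-u_n\|^2+G(y,v_n)+m\|x-v_n\|^2+o(1).$$
Therefore
$$\inf_{u\in C}\{F(y,u)+m\|x-u\|^2\}+\inf_{v\in C}\{G(y,v)+m\|x-v\|^2\}\le0. \tag{3.2}$$
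The functions $F(y,\cdot)$ and $G(y,\cdot)$ are lsc and bounded below, so letting $m\to\infty$ gives $\Phi(y,x)\le0$. By Lemma 2.4, $x\in\Omega$. The bound on $\|x_n-x_0\|$ gives $x=P_\Omega x_0$. □

The remaining positive statements combine classical tools: an ergodic estimate of the kind used in [7], Lemma 2.2, and Mazur's lemma.

**Proposition 3.5.** (a) *There is a regular splitting method that, on every problem, emits a sequence whose weak cluster points all lie in $\Omega$. In particular, $\Omega\ne\emptyset$.*

(b) *If $E$ is reflexive, then statement (i) of Theorem 3.1 holds.*

*Proof.* Put $q(x)=\frac12\|x-x_0\|^2$. Given $n,m\in\mathbb N$, let $r=(m+1/n)^{-1}$, $w_1=x_0$, and
$$u_i=T^F_r\big(r(mw_i+x_0/n)\big),\qquad v_i=T^G_r\big(r(mw_i+x_0/n)\big),\qquad w_{i+1}=\tfrac12(u_i+v_i).$$
By (2.1) and (A2), for every $y\in C$,
$$F(y,u_i)\le\tfrac1n\big(q(y)-q(u_i)\big)+\tfrac m2\big(\|w_i-y\|^2-\|u_i-y\|^2\big).$$
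Add the corresponding inequality for $G$, and use
$$\tfrac12\|u_i-y\|^2+\tfrac12\|v_i-y\|^2=\|w_{i+1}-y\|^2+\tfrac14\|u_i-v_i\|^2.$$
Let $(u,v)=(u_{n,m},v_{n,m})$ be the mean of $(u_i,v_i)$ over $1\le i\le mn^2$. Telescoping and convexity give
$$F(y,u)+G(y,v)+\frac{q(u)+q(v)}n+\frac m4\|u-v\|^2\le\frac2n\Big(1+\frac1n\Big)q(y),\quad\forall y\in C. \tag{3.3}$$
Taking $y=x_0$, we see that $\|u_{n,m}-v_{n,m}\|^2=O(1/m)$, uniformly in $n$.

(a) Emit $x_n=u_{n,n}$. By (3.3) and (A4), each weak cluster point $x$ satisfies $\Phi(y,x)\le0$ for all $y\in C$. Apply Lemma 2.1.

(b) By reflexivity, the weak topologies of $E$ and $H$ agree on $K$. Thus $u_{n,m}-v_{n,m}\to0$ weakly in $E$ as $m\to\infty$. For each $n$, compute these pairs for $m=1,2,\dots$ until some convex combination $(x_n,x_n')$ of them satisfies $\|x_n-x_n'\|_E\le n^{-2}$, and emit $x_n$. The search stops by Mazur's lemma. The new pair satisfies (3.3) with the term containing $m$ omitted. As in (a), the weak cluster points of $\{x_n\}$ lie in $\Omega$.

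Let $z=P_\Omega x_0$. Apply Lemma 2.2 in $E$ to $F(z,z+\cdot)$ and $G(z,z+\cdot)$, whose sum is minimized at $0$. This gives $\xi\in E^*$ with $F(z,u)+G(z,v)\ge\xi(u-v)$ for all $u,v\in C$. Hence
$$q(x_n)+q(x_n')\le2(1+1/n)q(z)+\|\xi\|_{E^*}/n,$$
and so $\limsup_n\|x_n-x_0\|\le\|z-x_0\|$. Every weak cluster point therefore equals $z$, and the convergence is strong. □

We turn to the negative results. For a minimization problem, every query reduces to at most two *requests* of the following kinds, for $f$ or for $g$:

- the value and an $\varepsilon$-subgradient at a point;
- a minimizer after $k$ has been added.

A correct answer for $f$ remains correct if $f$ is increased without changing its value at the point concerned, that is, the queried point or the returned minimizer.

**Definition 3.6.** Suppose that $0\in C$. Fix $M\ge1$ and $\rho\in(0,1)$, and put $Z=\rho C$. A *position* is a tuple $(f,g,U,V,R)$ in which $f,g:C\to[0,M]$ are convex and lsc, $U,V\subset C$ are finite, and $R$ is a nonempty set with $R+Z\subset C$. For $w\in Z$, write
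$$\hat f(w)=\sup_{z\in R}f(z+w),\qquad\hat g(w)=\sup_{z\in R}g(z+w).$$
A position $(f',g',U',V',R')$ is an *extension* if
$$f'\ge f,\quad g'\ge g,\quad f'|_U=f|_U,\quad g'|_V=g|_V,\quad U'\supset U,\quad V'\supset V,\quad R'\subset R.$$
A family $\mathcal P$ of positions *resists* a class of methods if the following hold.

(R1) $\mathcal P$ contains a position with $f=g=0$ and $U=V=\emptyset$. It is closed under replacing $f$ by $\max\{f,\ell\}$, where $\ell\le M$ is convex and Lipschitz on $C$ and $\ell\le f$ on $U$. The same holds for $g$ and $V$.

(R2) In each position of $\mathcal P$, the set $R$ can be replaced, within $\mathcal P$, by a subset $R'$ of arbitrarily small diameter for which some continuous linear functional $a$ satisfies
$$|a|\le M\text{ on }C,\quad|a|\le\tfrac1{16}\text{ on }R'+Z,\quad f+a\ge1\text{ on }U,\quad g-a\ge1\text{ on }V. \tag{3.4}$$

(R3) Given a position of $\mathcal P$, a permitted request, and a tolerance $\varepsilon>0$, there are an extension in $\mathcal P$ with $\hat f'\le\hat f+\varepsilon$ and $\hat g'\le\hat g+\varepsilon$, and an answer that is correct for it and for all its extensions.

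Thus $U$ and $V$ record the points at which values are fixed, while $R+Z$ is a region in which the problem can still be changed.

**Lemma 3.7.** *Suppose that $C$ is not a singleton and that some family resists all regular methods, or all splitting methods. Then, within that class:*

(a) *no method converges weakly on every minimization problem;*

(b) *if $C$ is not compact, no method converges strongly on every minimization problem with strictly convex $f,g$.*

*Proof.* Using an orthonormal basis $\{e_i\}$, put $|x|^2=c\sum_i2^{-i}\langle x,e_i\rangle^2$. Choose $c\in(0,1]$ so that $|x|\le1$ on $K$. This norm induces the weak topology on bounded sets. We choose the following data.

- In case (a), let $w_j$ alternate between two distinct points of $Z$. Put $\lambda_j=d_j=2^{-j}$ and $\psi_0=0$.
- In case (b), choose $w_j,w\in Z$ with $|w_j-w|\le2^{-j}$ and $\inf_j\|w_j-w\|>0$. Put $\lambda_j=1$ and $\psi_0=|\cdot|^2$. Choose $d_j\in(0,2^{-j}]$ such that
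$$x\in K,\ |x|<2d_j\quad\Longrightarrow\quad|\langle x,w_j-w\rangle|<1/j. \tag{3.5}$$

In both cases, put
$$\gamma=\frac1{1280M},\qquad\varepsilon_j=10\gamma2^{-j},\qquad\theta_j=8\varepsilon_j,\qquad\delta_j=\gamma\lambda_jd_j^2 .$$
Then $\sum_j\theta_j=1/(16M)$ and $\delta_j\le\varepsilon_{j+1}$.

Fix a method. We build a chain of extensions in $\mathcal P$ while it runs. The pointwise suprema $f_\infty,g_\infty$ along the chain are convex, lsc, and bounded. The final problem will be
$$(f_\infty+\gamma\psi_0,\ g_\infty+\gamma\psi_0), \tag{3.6}$$
which is strictly convex in case (b). A request for (3.6) is a request for $f_\infty$ or $g_\infty$, once $\gamma\psi_0$ is added to $k$, or its value and gradient are added to the answer. Thus all answers supplied by (R3) will be correct for (3.6).

The construction proceeds in stages. In stage $j$ we have a convex Lipschitz function $\chi_j$ and a continuous linear functional $b_j$ such that
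$$\begin{aligned}
f&\ge\chi_j-b_j,& g&\ge\chi_j+b_j&&\text{on }C,\\
f&\le\chi_j-b_j+\delta_j,& g&\le\chi_j+b_j+\delta_j&&\text{on }R+Z.
\end{aligned}\tag{3.7}$$
The initial position satisfies this with $\chi_0=b_0=0$ and $\delta_0=0$.

*Opening stage $j\ge1$.* By (R2), arrange that $\operatorname{diam}R\le d_j$ and that (3.4) holds with a functional $a_j$. Choose $z_j\in R$, and set
$$\begin{gathered}
y_j=z_j+w_j,\qquad\psi_j=\lambda_j|\cdot-y_j|^2,\\
\chi_j=\gamma(\psi_j-\psi_0)+3\sum_{i=1}^j\varepsilon_i,\qquad b_j=(1-\theta_j)b_{j-1}+\theta_ja_j .
\end{gathered}$$
The function $\chi_j$ is convex; in case (b) it is affine.

We have $|\psi_j-\psi_{j-1}|\le10\cdot2^{-j}$ on $C$. This is immediate in case (a) and for $j=1$. Otherwise it follows from $|y_j-y_{j-1}|\le5\cdot2^{-j}$. Consequently, on $C$,
$$2\varepsilon_j\le\chi_j-\chi_{j-1}\le4\varepsilon_j=\theta_j/2,\qquad0\le\chi_j\le\tfrac12,\qquad|b_j|\le\tfrac1{16}. \tag{3.8}$$
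By (3.4), (3.7), and (3.8), on $U$ we have
$$\chi_j-b_j\le(1-\theta_j)(\chi_{j-1}-b_{j-1})+\theta_j(1-a_j)\le f .$$
Similarly, $\chi_j+b_j\le g$ on $V$. By (R1), we may replace $f$ and $g$ by $\max\{f,\chi_j-b_j\}$ and $\max\{g,\chi_j+b_j\}$.

On $R+Z$, we have $|b_j-b_{j-1}|\le\theta_j/8=\varepsilon_j$, and therefore
$$\chi_j\mp b_j\ge\chi_{j-1}\mp b_{j-1}+\varepsilon_j\ge\chi_{j-1}\mp b_{j-1}+\delta_{j-1}.$$
So the new functions equal $\chi_j\mp b_j$ on $R+Z$. Shrink $R$ again so that, for each $w'\in Z$, the functions $(\chi_j\mp b_j)(\cdot+w')$ oscillate by at most $\delta_j/2$ on $R$.

*Running stage $j$.* Answer requests by (R3), with tolerances whose sum is at most $\delta_j/2$. This preserves (3.7). End the stage when the method emits a new term $x_{n_j}$ with
$$|x_{n_j}-y_j|<2d_j. \tag{3.9}$$

Suppose first that stage $j$ never ends. Choose a point in each successive set $R$, repeating the last if the chain is finite, and let $z$ be a weak cluster point. Then $|z-z_j|\le d_j$. Since $\chi_j$ is weakly continuous on $C$, (3.7) and weak lower semicontinuity give
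$$(f_\infty+g_\infty)(z+w_j)\le2\chi_j(z+w_j)+2\delta_j .$$
After subtracting the constant $6\sum_{i\le j}\varepsilon_i$, the objective of (3.6) is therefore at least $2\gamma\psi_j$ on $C$, and at most $4\gamma\lambda_jd_j^2$ at $z+w_j$. Every minimizer $x$ satisfies $|x-y_j|\le\sqrt2\,d_j$. Since (3.9) never occurs, the method does not converge weakly on (3.6).

Suppose now that every stage ends. The points $z_j$ converge strongly, because $\|z_{j+1}-z_j\|\le2^{-j}$. In case (a), (3.9) shows that $\{x_n\}$ has two distinct weak cluster points. In case (b), (3.5) gives
$$\langle x_{n_j}-z_j-w,\ w_j-w\rangle-\|w_j-w\|^2\to0 .$$
If $\{x_n\}$ converged strongly, the first term would tend to zero, since $w_j\rightharpoonup w$. This contradicts $\inf_j\|w_j-w\|>0$. □

**Lemma 3.8.** *If (S) fails, then, after a translation of $C$, some family resists all regular methods.*

*Proof.* Take $\phi,c_n,d_n,L$ from Lemma 2.5, and then $\eta,S$ from Lemma 2.6. Put
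$$\sigma=\frac1{32L},\qquad\rho=\frac{\sigma\eta}4,\qquad M=1+L+\frac4{\sigma\eta}.$$
Let $\mathcal P$ consist of the positions in which $f,g$ are Lipschitz, $R=\sigma S'$ for a nonempty relatively open $S'\subset S$, and
$$f+\phi\ge1\text{ on }U,\qquad g-\phi\ge1\text{ on }V. \tag{3.10}$$
Note that $R+Z\subset2\sigma C\subset\frac12C$ and $2\sigma L=1/16$. Property (R1) is immediate. Property (R2) follows from the last assertion of Lemma 2.5 with $Y=U\cup V$. We verify (R3) for $f$. For $g$, replace $\phi,c_n,U$ by $-\phi,d_n,V$.

*A value request at $x$.* Put $Y=U\cup\{0,x\}$. Take $a$ from Lemma 2.5 and $b$ from Lemma 2.6. Since $b(0)=0$, $b$ is linear. Set
$$R'=\sigma\{s\in S':b(s)<-3/4\},\qquad\ell=1-a+\frac4\sigma b,\qquad f'=\max\{f,\ell\}.$$
On $R'+Z$, we have $b\le-3\sigma/4+\rho/\eta=-\sigma/2$. Hence $\ell<0$ and $f'=f$ there. Also, $\ell\le M$ on $C$ and $\ell=1-\phi$ on $Y$. Thus $f'=f$ on $U$, and (3.10) holds for $f'$ on $U'=U\cup\{x\}$. Return $f'(x)$ and a subgradient of $f'$ at $x$.

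*A request to minimize $f+k$.* Let $\beta$ be a common Lipschitz constant of $f$ and $k$, and extend $k$ to a convex $\beta$-Lipschitz function on $H$. Choose $n$ with $\beta\|c_n\|\le\varepsilon/2$. Let $W\subset C\times\mathbb R$ be the convex hull of the union of
$$C\times\{M\},\qquad\{(u,f(u)):u\in U\},\qquad\{(y+c_n,t+\varepsilon/2):y\in2\sigma C,\ f(y)\le t\le M\}.$$
It is the convex hull of finitely many weakly compact convex sets, so it is weakly compact. Every $(y,t)\in W$ satisfies
$$t\ge f(y),\qquad t+\phi(y)\ge1. \tag{3.11}$$
Indeed, these conditions define a convex set, and they hold on each of the three sets above. For the third set, use the Lipschitz bound, $f\ge0$, $\phi(c_n)\ge2$, and $|\phi|\le1/16$ on $2\sigma C$.

Let $(u,\tau)$ minimize $t+k(y)$ on $W$. The optimality condition gives $\xi\in\partial k(u)$, with $\|\xi\|\le\beta$, such that
$$\ell(y):=\tau-\langle\xi,y-u\rangle\le t,\quad\forall(y,t)\in W.$$
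Put $f'=\max\{f,\ell\}$ and $U'=U\cup\{u\}$. Then $f'\le M$, and $f'=f$ on $U$. By (3.11), $f'(u)=\tau$ and (3.10) is preserved. For $y\in2\sigma C$,
$$\ell(y)\le\ell(y+c_n)+\varepsilon/2\le f(y)+\varepsilon ,$$
so $\hat f'\le\hat f+\varepsilon$. Finally, $f'+k\ge\ell+k\ge\tau+k(u)$ on $C$. Thus $u$ is a correct answer. □

*Proof of Theorem 3.1.* Theorem 3.4 and Proposition 3.5(b) show that (iii) implies (i). Clearly (i) implies (ii). Lemmas 3.8 and 3.7(a) show that (ii) implies (iii). □

*Proof of Theorem 3.2.* When $\Omega$ is a singleton, the method of Proposition 3.5(a) converges weakly. It converges strongly if $C$ is compact. If (S) holds, apply Theorem 3.1. In all other cases, apply Lemmas 3.8 and 3.7(b). □

*Proof of Theorem 3.3.* By Lemma 3.7, it suffices to find a family that resists all splitting methods. Put $M=10$, $\rho=2^{-8}$, and $z_s=\frac12\operatorname{sign}(\cdot-s)$ for $0<s<1$. Let $\mathcal P$ consist of the positions in which $R=\{z_s:s\in J\}$ for an open interval $J=(\alpha,\beta)\subset(0,1)$ and, for some $\mu\in(0,1]$,
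$$f(u)+8u\ge1+\mu,\qquad g(v)-8v\ge1+\mu\quad\text{a.e. on }J,\qquad\forall u\in U,\ v\in V. \tag{3.12}$$

Property (R1) is immediate. For (R2), let $a(x)$ be eight times the mean of $x$ over $J$. Then $|a|\le8$ on $C$, $|a|\le1/32$ on $Z$, and $a(z_s)=0$ when $s$ is the midpoint of $J$. Averaging (3.12) and then shrinking $J$ around its midpoint gives (3.4).

For (R3), consider a request to minimize $f+k$, where $k$ is any proper convex lsc function. For $s\in J$, let $P_s$ be the closed convex hull of $\{z_r:\alpha<r\le s\}$. Let $W_s$ be the convex hull of the union of
$$C\times\{10\},\qquad\{(u,f(u)):u\in U\},\qquad\{(p+w,t):p\in P_s,\ w\in Z,\ \hat f(w)\le t\le10\}.$$
The sets $W_s$ are weakly compact, increase with $s$, and lie in the epigraph of $f$. Every member of $P_s$ equals $1/2$ a.e. on $(s,1)$. Hence
$$t+8y\ge1+\mu\quad\text{a.e. on }(s,\beta),\qquad\forall(y,t)\in W_s. \tag{3.13}$$

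The function $m(s)=\min\{t+k(y):(y,t)\in W_s\}$ is bounded and nonincreasing. We can therefore choose $s<s'$ in $J$ with $m(s)-m(s')\le\varepsilon\mu/20$. Put
$$W=\operatorname{conv}\big(W_s\cup(W_{s'}+(0,\varepsilon))\big),\qquad f'(y)=\min\{t:(y,t)\in W\},\qquad J'=(s,s').$$
Then $f'$ is convex and lsc, $f\le f'\le10$, and $f'=f$ on $U$. For the interval $J'$, we have $\hat f'\le\hat f+\varepsilon$.

Let $u$ minimize $f'+k$, and write
$$(u,f'(u))=(1-\nu)p+\nu\big(p'+(0,\varepsilon)\big),\qquad p\in W_s,\ p'\in W_{s'},\ \nu\in[0,1].$$
Since $(u,f'(u)-\nu\varepsilon)\in W_{s'}$ and $W_s\subset W$,
$$m(s')\le f'(u)+k(u)-\nu\varepsilon\le m(s)-\nu\varepsilon .$$
Thus $\nu\le\mu/20$. By (3.13), a.e. on $J'$,
$$f'(u)+8u\ge(1-\nu)(1+\mu)-8\nu\ge1+\mu/2 .$$
So we may add $u$ to $U$ and return it; (3.12) holds on $J'$ with $\mu/2$.

For a value request at $x$, apply this construction with $k$ equal to the indicator function of $\{x\}$. Return $f'(x)$ and an approximate subgradient of $f'$ of the requested accuracy.

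For requests concerning $g$, use the closed convex hulls of $\{z_r:s\le r<\beta\}$, whose members equal $-1/2$ a.e. on $(0,s)$, and choose $s'<s$ and $J'=(s',s)$. The argument is otherwise the same. This proves (R3). □

## 4. Applications

We first return to the data of (1.2). The two generalized equilibrium problems need no longer have a common solution.

**Theorem 4.1.** *Let $C$, $F$, $G$, and $(y_n,r_n)$ be as in Theorem 3.4. Let $A,B:C\to H$ be continuous and monotone, let $T:C\to C$ be a $\kappa$-strict pseudocontraction, and let $\delta\in(0,1)$. Put*
$$\tilde F(x,y)=\delta\big(F(x,y)+\langle Ax,y-x\rangle\big),\qquad\tilde G(x,y)=(1-\delta)\big(G(x,y)+\langle Bx,y-x\rangle\big),$$
*and suppose that $\mathfrak F=\operatorname{Fix}(T)\cap\mathrm{EP}(\tilde F+\tilde G)\ne\emptyset$. Apply (3.1) to $\tilde F,\tilde G$, with its last line replaced by*
$$C_{n+1}=\{z\in C_n:\ell_n(z)\le0,\ \|\kappa x_n+(1-\kappa)Tx_n-z\|\le\|x_n-z\|\}. \tag{4.1}$$
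*Then $\{x_n\}$ converges strongly to $P_{\mathfrak F}x_0$.*

*Proof.* The bifunctions $\tilde F,\tilde G$ satisfy (A1)–(A4). The mapping $N=\kappa I+(1-\kappa)T$ is nonexpansive [18] and has the same fixed points as $T$. Hence each $C_n$ is a closed convex set containing $\mathfrak F$. As in Theorem 3.4, $x_n$ converges to a point $x\in\mathrm{EP}(\tilde F+\tilde G)\cap\bigcap_nC_n$ with $\|x-x_0\|\le\|P_{\mathfrak F}x_0-x_0\|$. By (4.1), $\|Nx_n-x\|\le\|x_n-x\|\to0$. Thus $Nx=x$, and $x=P_{\mathfrak F}x_0$. □

**Theorem 4.2.** (a) *Statement (i) of Theorem 3.1 holds for the unit ball of $\ell^1$ in $\ell^2$. It also holds for the unit ball of $L^p(0,1)$, and for its positive part, in $L^2(0,1)$, where $2\le p<\infty$.*

(b) *On $\{x\in\ell^2:x\ge0,\ \sum_ix_i\le1\}$, no regular splitting method converges weakly on all problems, and none converges strongly on all uniquely solvable problems.*

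(c) *On $\{x\in L^2(0,1):|x|\le1\text{ a.e.}\}$, the conclusions of (b) hold for all splitting methods.*

*Proof.* In (a), up to an equivalent norm, $E$ is $\ell^1$ or the reflexive space $L^p$. In the first case $E$ is separable and $0$ is an internal point.

In (b), $E$ is again $\ell^1$, and $C$ is not compact. Given $o\in C$, choose distinct indices $i_m$ with $o_{i_m}\le4^{-m}$, and let $x=\sum_m2^{-m}e_{i_m}$. For each $t>0$, the vector $o+t(o-x)$ has a negative coordinate. Hence there is no internal point, and Theorems 3.1 and 3.2 apply.

Part (c) is a case of Theorem 3.3. □

**Theorem 4.3.** *Equip the probability measures on $[0,1]$ with the topology of weak convergence. Consider deterministic methods that may evaluate $f$ and $g$, and minimize $f+k$ or $g+k$ exactly for proper convex lsc functions $k$ of their choice. No such method converges to a minimizer of $f+g$ for all bounded convex lsc functionals $f,g$.*

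*Proof.* The map $\mu\mapsto2\mu([0,\cdot])-1$ is an affine homeomorphism onto the set of nondecreasing functions with values in $[-1,1]$, regarded as a subset of $L^2(0,1)$. Apply Theorem 3.3. □

Theorem 4.3 covers proximal steps taken with relative entropy, total variation, or the squared Wasserstein distance.

Our negative results do not address randomized methods, and the classification is restricted to bounded sets and regular methods. For nonregular methods, the exact class of sets on which convergence is possible remains open.
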